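# Robust Decision Tree Relabeling for Every Finite Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained decision tree can be made harder to attack by giving its leaves new predictions. Vos and Verwer showed that, for two classes and the 0-1 loss, the best such relabeling comes from a minimum vertex cover of a bipartite graph. We determine how far this theorem extends. For every finite loss, optimal robust relabeling is either NP-hard or solved by one maximum flow and one 2-SAT formula. In the second case the runtime is almost linear in the number of samples times the number of leaves, and the Strong Exponential Time Hypothesis rules out a smaller exponent. For cost-sensitive classification with any number of classes we describe the boundary explicitly: the flow applies exactly when the classes form a tree on which the costs satisfy three families of inequalities. This yields exact algorithms for ordinal and hierarchical classification, and for multiclass classification with abstention at cost at most 1/2.

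**Keywords:** Decision trees · Adversarial examples · Vertex cover · Cost-sensitive classification

## 1 Introduction

One badly labeled leaf can expose a decision tree to attacks from every sample that lies near it. Relabeling repairs such leaves after training and keeps all splits in place. Many prediction tasks have more than two classes, allow the model to abstain, or punish some mistakes more than others. We would like to know for which of these tasks the most robust labeling can be found quickly.

Vos and Verwer [20] solved the case of two classes and the 0-1 loss. For $n$ samples, $m$ features and leaves $\mathcal T_L$, their algorithm takes $O(nm|\mathcal T_L|+n^2|\mathcal T_L|+n^{2.5})$ time. Their proof relies on the two classes forming the two sides of a graph. For other losses, the strongest applicable result that we know is the dichotomy of Thapper and Živný [19], by which the problem is either NP-hard or solved by a linear program. It gives no flow algorithm, and its criterion asks for a distribution over exponentially many maps, so it does not show what the tractable losses look like.

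We define a weighted conflict graph for an arbitrary finite loss and prove that *every* loss on the tractable side is solved by a minimum vertex cover of this graph (Theorem 1). The graph need not be bipartite, yet one maximum flow followed by 2-SAT finds the cover. Against $l_\infty$ attacks this takes $O(nm)+(n|\mathcal T_L|)^{1+o(1)}$ time. Whether the method applies can be decided in time polynomial in the size of the loss table (Theorem 2).

We then classify all cost matrices in closed form (Theorem 3). The boundary is delicate. Absolute error is tractable on $\{1,\dots,k\}$ for every $k$, but is NP-hard when labels and predictions range over $\{0,3,5,7\}$. It is also NP-hard on $\{1,2,3,4\}$ once overestimates and underestimates have different slopes. All NP-hardness statements rest on [19]. Our contributions are the reduction of the whole tractable side to one flow, the test, and the classification.

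## 2 Background Information

### 2.1 Relabeling with a General Loss

Let $Y$ be a finite set of labels and $D$ a finite set of predictions. A *loss* assigns a rational cost $\ell_y(c)$ to predicting $c\in D$ for label $y\in Y$. Adding a constant to a row changes no optimal solution, so we assume $\min_c\ell_y(c)=0$ for every $y$.

In an *instance*, sample $i$ has a label $y_i$, a rational weight $\lambda_i\ge0$, and a nonempty set $R_i\subseteq\mathcal T_L$ of leaves that its perturbations reach. The task is to find a labeling $c:\mathcal T_L\to D$ that minimizes

$$\operatorname{cost}(c)=\sum_i\lambda_i\max_{t\in R_i}\ell_{y_i}(c_t). \tag{1}$$

We write $N=\sum_i|R_i|\le n|\mathcal T_L|$. Our algorithm uses only the sets $R_i$, so it works for any attack model.

Conversely, $l_\infty$ attacks already produce every family of nonempty sets $R_i$. Take any binary tree with the required leaves, let each decision node compare its own feature with $1/2$, and use radius $1/4$. Give sample $i$ the feature value $0$ if $R_i$ meets only the left subtree of the node, $1$ if it meets only the right subtree, and $1/2$ otherwise.

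Some predictions may never be needed. Call $D'\subseteq D$ *sufficient* if every instance has an optimal labeling with values in $D'$. A loss is *reduced* if no proper subset of $D$ is sufficient; this is the notion of a core in [19]. Restricting any loss to a minimal sufficient set gives a reduced loss with the same optimal costs. It is therefore enough to classify reduced losses.

### 2.2 Vertex Covers and Robustness

Vertex covers and matchings of conflicting samples were used for binary robust classification in [3,20,21]. For the multiclass 0-1 loss, optimal deterministic and randomized classifiers correspond to integral and fractional packings in a conflict hypergraph [6,8,23]. Dual formulations are also known for convex losses on probability vectors [9]. These works do not classify the losses for which a best deterministic labeling is efficiently computable.

We recall some standard facts. Let $G$ be a graph with vertex weights $w\ge0$, and let $\tau(G)$ be the minimum weight of a vertex cover. A *fractional matching* is a function $\mu\ge0$ on the edges whose sum at each vertex $v$ is at most $w(v)$. If equality holds, $v$ is *saturated*. Let $\nu(G)$ be the maximum of the total $|\mu|$. Every cover $C$ has $w(C)\ge|\mu|$, with equality exactly when

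> **(CS)** every vertex of $C$ is saturated, and no edge with $\mu>0$ has both ends in $C$.

Bipartite graphs satisfy $\tau=\nu$ by the Kőnig–Egerváry theorem. The *double* $\tilde G$ has two copies $v^1,v^2$ of each vertex and edges $u^1v^2,v^1u^2$ for each edge $uv$. It is bipartite, and $\tau(\tilde G)=2\nu(G)$ [18].

Our algorithm combines known devices: Boolean threshold variables for ordered quantities [14], 2-SAT for finding a cover that matches a matching bound [11], and auxiliary nodes that compress bicliques [5,7]. We use that 2-SAT takes linear time [1]. We also use that a maximum flow in a network with $M$ arcs and polynomially bounded integer capacities can be found deterministically in $M^{1+o(1)}$ time [4].

### 2.3 Valued Constraint Satisfaction

Let $\Gamma$ be a finite set of rational-valued functions on powers of $D$. The problem $\mathrm{VCSP}(\Gamma)$ is to minimize a sum of functions from $\Gamma$, each applied to a tuple of variables.

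**Theorem A (Thapper and Živný [19]).** *Either $\mathrm{VCSP}(\Gamma)$ is NP-hard, or there is a probability distribution on symmetric maps $g:D^2\to D$ such that*

$$\mathbb E\,f\big(g(a_1,b_1),\dots,g(a_r,b_r)\big)\le\tfrac12\big(f(a)+f(b)\big)$$

*for every $f\in\Gamma$, of arity $r$, and all $a,b\in D^r$.*

The sums in [19] carry weights. Their reduction from Max-Cut needs only polynomially bounded ones, which can be replaced by repeated terms.

Several known tractable classes are related to Sect. 4. Rounded midpoints on trees were used by Kolmogorov [17] and, with a two-coloring as in Sect. 4.2, by Hirai [12]. Biased midpoints on three elements appear as skew bisubmodularity [15]. Abstention at cost $1/2$ corresponds to the half-integral relaxation of node multiway cut [10]. For the different objective of summed pairwise distances, the tractable metrics were classified by Karzanov and Hirai [13,16].

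## 3 Relabeling by One Maximum Flow

The *levels* of a label $y$ are the values taken by $\ell_y$. If $\alpha$ is not the highest level, $\alpha^+$ denotes the next one. Each level defines a *ball*

$$B_y(\alpha)=\{c\in D:\ell_y(c)\le\alpha\}.$$

The *conflict graph* $G$ of an instance has a vertex $(i,\alpha)$ of weight $\lambda_i(\alpha^+-\alpha)$ for every sample $i$ and every level $\alpha$ of $y_i$ except the highest. Vertices $(i,\alpha)$ and $(j,\beta)$ are adjacent if

$$R_i\cap R_j\ne\emptyset\quad\text{and}\quad B_{y_i}(\alpha)\cap B_{y_j}(\beta)=\emptyset .$$

For the binary 0-1 loss this is the graph of [20].

A loss is *Helly* if every family of pairwise intersecting balls has a common element. It is a *Kőnig loss* if it is Helly and $\tau(G)=\nu(G)$ for every instance.

**Lemma 1.** *For a Helly loss, the minimum of (1) is $\tau(G)$.*

*Proof.* For a labeling $c$, let $C(c)$ consist of the vertices $(i,\alpha)$ such that $c_t\notin B_{y_i}(\alpha)$ for some $t\in R_i$. This is a cover, because the prediction at a shared leaf cannot lie in two disjoint balls. Its weight telescopes to $\operatorname{cost}(c)$.

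Conversely, let $C$ be a cover and $t$ a leaf. The balls $B_{y_i}(\alpha)$ with $t\in R_i$ and $(i,\alpha)\notin C$ intersect pairwise, so we can choose $c_t$ in all of them. Then $C(c)\subseteq C$. □

To avoid listing the edges of $G$, we introduce a *hub* $(t,B)$ for each reachable leaf $t$ and each ball $B\ne D$. Vertex $(i,\alpha)$ is *attached* to the hubs $(t,B_{y_i}(\alpha))$ with $t\in R_i$. Hubs $(t,B)$ and $(t,B')$ *clash* if $B\cap B'=\emptyset$. Two vertices are adjacent exactly when they are attached to clashing hubs.

**Algorithm 1.** Robust relabeling for a Kőnig loss

1. Build a network with two copies of every vertex and every hub.
   - Add arcs $\text{source}\to v^1$ and $v^2\to\text{sink}$ of capacity $w(v)$.
   - Add uncapacitated arcs $v^1\to h^1$ and $h^2\to v^2$ if $v$ is attached to $h$.
   - Add an uncapacitated arc $h^1\to k^2$ for each ordered pair of clashing hubs $h,k$.
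2. Compute a maximum flow and decompose it into paths. Starting from $\mu=0$, add half the value of each path through $u^1$ and $v^2$ to $\mu(uv)$.
3. Solve the 2-SAT formula with the clauses
   - $x_v\lor p_h$ if $v$ is attached to $h$, and $\neg p_h\lor\neg p_k$ if $h,k$ clash;
   - $\neg x_v$ if $v$ is not saturated, and $\neg x_u\lor\neg x_v$ if $\mu(uv)>0$.
4. Give each leaf $t$ a prediction that lies in every $B$ for which $p_{(t,B)}$ is true.

**Theorem 1.** *Let $\ell$ be a finite loss.*

*(a) If $\ell$ is a Kőnig loss, Algorithm 1 returns an optimal robust relabeling, of cost $|\mu|$. For fixed $\ell$ and polynomially bounded integer weights it takes $N^{1+o(1)}+O(|\mathcal T_L|)$ time.*

*(b) If $\ell$ is reduced and is not a Kőnig loss, optimal robust relabeling is NP-hard, even for $l_\infty$ attacks.*

*Proof of (a).* The sum of $\mu$ at $v$ is the average of the flows through $v^1$ and $v^2$, so $\mu$ is a fractional matching. Any fractional matching can be routed as a flow of twice its size by using each edge in both directions. Hence $|\mu|=\nu(G)$.

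For given values $x_v$, the first group of clauses can be satisfied exactly when $C=\{v:x_v\text{ is true}\}$ is a cover. The second group expresses (CS). Since $\tau(G)=\nu(G)$, the formula is satisfiable, and every solution has $w(C)=|\mu|$. The Helly property makes Step 4 possible. As in Lemma 1, the output satisfies $C(c)\subseteq C$ and is optimal.

The network has $O(|D|N+|Y|^2|D|^2\min\{N,|\mathcal T_L|\})$ arcs. Every source-sink path has five arcs, so the decomposition takes linear time and produces at most one path per arc. The formula therefore has size linear in that of the network. After scaling $\ell$ to integers, the time bound follows from [1,4]. □

The algorithm remains polynomial when the loss table is part of the input. We prove part (b) next.

### 3.1 All Other Losses Are Hard

A *type* is a triple $\sigma=(y,\alpha,\beta)$, where $\alpha\le\beta$ are levels of $y$. Put $\bar\sigma=(\alpha+\beta)/2$. Let $P_\sigma$ be the set of unordered pairs $\{a,b\}$ with $a\in B_y(\alpha)$ and $b\in B_y(\beta)$, allowing $a=b$.

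The *pair instance* $U(\lambda)$ has the unordered pairs of predictions as its leaves. For each type $\sigma=(y,\alpha,\beta)$ it has one sample, with label $y$, weight $\lambda_\sigma$ and reachable leaves $P_\sigma$.

**Lemma 2.**

*(a) In any instance one can choose types $\sigma_i=(y_i,\alpha_i,\beta_i)$ such that $\sum_i\lambda_i\bar\sigma_i\le\nu(G)$, and $P_{\sigma_i}\cap P_{\sigma_j}\neq\emptyset$ whenever $R_i\cap R_j\ne\emptyset$.*

*(b) The conflict graph of $U(\lambda)$ has $\nu\le\sum_\sigma\lambda_\sigma\bar\sigma$.*

*Proof.* (a) Take a minimum cover of $\tilde G$. For $e\in\{1,2\}$, let $z_i^e$ be the lowest level $\gamma$ such that $(i,\gamma)^e$ is outside the cover, or the highest level if there is none. Then $\sum_i\lambda_i(z_i^1+z_i^2)\le2\nu(G)$. If $i$ and $j$ share a leaf, the cover property gives predictions

$$a\in B_{y_i}(z_i^1)\cap B_{y_j}(z_j^2),\qquad b\in B_{y_i}(z_i^2)\cap B_{y_j}(z_j^1).$$

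Let $\alpha_i\le\beta_i$ be $z_i^1,z_i^2$ in order. Then $\{a,b\}\in P_{\sigma_i}\cap P_{\sigma_j}$.

(b) For $\sigma=(y,\alpha,\beta)$, give vertex $(\sigma,\gamma)$ the value $\xi=\frac12([\gamma<\alpha]+[\gamma<\beta])$, where brackets denote indicators. For every $\{a,b\}\in P_\sigma$,

$$2\xi\ge[a\notin B_y(\gamma)]+[b\notin B_y(\gamma)].$$

The ends of an edge share a pair and have disjoint balls, so their values sum to at least 1. Thus every fractional matching has $|\mu|\le\sum_vw(v)\xi_v=\sum_\sigma\lambda_\sigma\bar\sigma$. □

A labeling of the pair instance is a symmetric map $g:D^2\to D$. Under it, sample $\sigma=(y,\alpha,\beta)$ suffers the loss

$$Z_\sigma=Z_y(\alpha,\beta)=\max_{\{a,b\}\in P_\sigma}\ell_y(g(a,b)).$$

A *random midpoint* is a distribution on symmetric maps with $g(a,a)=a$ for all $a$ and

$$\mathbb E\,Z_\sigma\le\bar\sigma\quad\text{for every type }\sigma. \tag{2}$$

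We always discard maps of probability zero.

For a random midpoint, $g(a,a)=a$ gives $Z_y(\alpha,\beta)\ge\alpha$. Then (2) forces $Z_y(\beta,\beta)=\beta$. So every ball is closed under $g$, and $\alpha\le Z_y(\alpha,\beta)\le\beta$.

Say that $B_y(\alpha)$ *holds* if $Z_y(\alpha,\alpha^+)=\alpha$. Here a ball is understood together with its label and level. The only other possible value is $\alpha^+$, so by (2) each ball other than $D$ holds with probability at least $1/2$.

**Lemma 3.**

*(a) A loss with a random midpoint is a Kőnig loss.*

*(b) For a reduced loss, every distribution on symmetric maps that satisfies (2) is a random midpoint.*

*(c) A reduced Kőnig loss has a random midpoint.*

*Proof.* (a) Suppose some pairwise intersecting balls have no common element. Raise their levels one at a time while the intersection stays empty, and discard those that equal $D$. The remaining balls $B_1,\dots,B_k$ still intersect pairwise, so $k\ge3$. Let $B_j^+$ be the ball one level above $B_j$. Since no level can be raised, there are predictions

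$$c_j\in B_j^+\cap\bigcap_{h\ne j}B_h .$$

Three events of probability at least $1/2$ cannot be disjoint. So for some $g$ two of the balls hold, say $B_1$ and $B_2$. Then $g(c_1,c_2)$ lies in $B_1$ and $B_2$ because they hold, and in the other balls because they are closed under $g$. This contradiction shows that the loss is Helly.

Given an instance, take types from Lemma 2(a) and put $C=\{(i,\gamma):\gamma<Z_{\sigma_i}\}$. Suppose $i,j$ share a leaf and $(i,\gamma),(j,\gamma')\notin C$. For $\{a,b\}\in P_{\sigma_i}\cap P_{\sigma_j}$, the prediction $g(a,b)$ lies in $B_{y_i}(\gamma)\cap B_{y_j}(\gamma')$, so the two vertices are not adjacent. Thus $C$ is a cover. Its expected weight is $\sum_i\lambda_i\mathbb E Z_{\sigma_i}\le\nu(G)$, so $\tau(G)=\nu(G)$.

(b) Put $\pi(a)=g(a,a)$. Applying (2) with $\alpha=\beta$ gives $\mathbb E\operatorname{cost}(\pi\circ c)\le\operatorname{cost}(c)$ for every labeling $c$. Hence every $\pi$ maps optimal labelings to optimal labelings. So $\pi(D)$ is sufficient, and $\pi$ is a permutation.

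By cardinality, $\pi(B_y(\beta))$ does not fit in a smaller ball of $y$. Thus $Z_y(\beta,\beta)\ge\beta$, and (2) forces equality. It follows that $\pi$ maps every ball onto itself, so $\ell_y(\pi(a))=\ell_y(a)$ for all $y,a$. A reduced loss has no two equal columns, so $\pi$ is the identity.

(c) By Lemmas 1 and 2(b), for every rational $\lambda\ge0$ some $g$ satisfies $\sum_\sigma\lambda_\sigma(Z_\sigma-\bar\sigma)\le0$. The minimax theorem, applied to the finite game with rational payoffs $Z_\sigma-\bar\sigma$, gives a distribution satisfying (2). Now use (b). □

*Proof of Theorem 1(b).* By Lemma 3(a,b), no distribution satisfies (2). Let $r=|D|^2$, and let $\Gamma$ consist of the functions $f_y(c_1,\dots,c_r)=\max_j\ell_y(c_j)$ for $y\in Y$.

Suppose the second alternative of Theorem A holds. Apply its inequality to $f_y$ and to tuples whose coordinate pairs list $B_y(\alpha)\times B_y(\beta)$, with repetitions if needed. This gives (2), a contradiction. So $\mathrm{VCSP}(\Gamma)$ is NP-hard. Its instances have the form (1), and Sect. 2.1 realizes them with $l_\infty$ attacks. □

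### 3.2 Recognizing Kőnig Losses

The definition of a Kőnig loss refers to all instances. It turns out that one weighting of the pair instance is enough to test.

**Theorem 2.** *Whether a loss is a Kőnig loss can be decided in time polynomial in the size of its table.*

*Proof.* A finite family of nonempty sets is Helly exactly when, for any three elements, the sets containing at least two of them have a common element [2]. This can be checked directly.

For the second condition, let $K$ be the polyhedral cone of all $(\lambda,\mu)\ge0$ such that $\mu$ is a fractional matching for $U(\lambda)$ with $|\mu|\ge\sum_\sigma\lambda_\sigma\bar\sigma$. Its description has polynomial size. By Lemma 2(b), each such $\mu$ is maximum.

For each defining inequality, use linear programming to find a point of $K$ at which it is strict, if there is one. Let $(\lambda^*,\mu^*)$ be the sum of these points. Any defining inequality that is tight at this point is tight on all of $K$. Use 2-SAT to test whether the conflict graph of $U(\lambda^*)$ has a cover $C^*$ satisfying (CS) for $\mu^*$. If not, that instance has $\tau>\nu$.

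If $C^*$ exists, it satisfies (CS) at every point of $K$. Take any instance, a maximum fractional matching $\mu_0$ of its graph $G$, and types from Lemma 2(a). The map $(i,\gamma)\mapsto(\sigma_i,\gamma)$ sends edges to edges. Summing the sample weights and $\mu_0$ over preimages gives a point of $K$, at which $C^*$ has weight $|\mu_0|$. The preimage of $C^*$ is a cover of $G$ of the same weight. Hence $\tau(G)=\nu(G)$. □

### 3.3 Runtime Comparison

For an $l_\infty$ attack, a depth-first traversal finds $R_i$ in $O(m+|\mathcal T_L|)$ time. It maintains the box of remaining perturbations and changes one interval per node. Every fixed Kőnig loss is therefore optimized in

$$O(nm)+(n|\mathcal T_L|)^{1+o(1)}$$

time. This removes the terms $n^2|\mathcal T_L|$ and $n^{2.5}$ from the bound in [20]. For the binary 0-1 loss alone, the speedup is a direct use of biclique compression and fast maximum flow.

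The Orthogonal Vectors problem asks whether two sets of $s$ vectors in $\{0,1\}^q$ contain an orthogonal pair, one vector from each set. Under the Strong Exponential Time Hypothesis (SETH), it has no $O(s^{2-\delta}\operatorname{poly}(q))$ algorithm for any $\delta>0$ [22].

**Proposition 1.** *Suppose that no prediction has zero loss for all labels. Under SETH, there is no $\delta>0$ for which optimal relabeling against $l_\infty$ attacks takes $O((n|\mathcal T_L|)^{1-\delta}\operatorname{poly}(m))$ time.*

*Proof.* Let $V,W$ be the two sets. All thresholds are $1/2$, the radius is $1/4$, and all weights are 1. The top of the tree has depth $\lceil\log_2s\rceil$, uses one feature per depth, and has one exit for each $b\in W$. There are $q$ further features. Below exit $b$, a chain tests feature $j$ for each $j$ with $b_j=1$. A value above $1/2$ leads to a side leaf, and passing all tests leads to a leaf $t_b$.

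Let $y_1,\dots,y_k$ be a minimal set of labels without a common zero-loss prediction. All samples have value $1/2$ in the top features. Each $a\in V$ gives a sample with label $y_1$ and remaining features $a$. It reaches $t_b$ exactly when $a$ and $b$ are orthogonal. Each of $y_2,\dots,y_k$ gets one sample whose remaining features are zero. These samples reach exactly the leaves $t_b$.

Cost zero is attainable exactly when there is no orthogonal pair. Since $n=O(s)$, $|\mathcal T_L|=O(sq)$ and $m=q+\lceil\log_2s\rceil$, the claim follows. □

## 4 Cost-Sensitive Classification

A *cost matrix* is a loss with $D=Y$, $|Y|\ge2$, and $\ell_y(y)=0<\ell_y(c)$ for $c\neq y$. It need not be symmetric. It is reduced, because a single sample of class $y$ requires the prediction $y$.

A *class tree* is a tree $H$ with vertex set $Y$; it is unrelated to the decision tree. We write $d(a,b)$ for the number of edges between $a$ and $b$, and call vertices of degree one *tips*.

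**Theorem 3.** *A cost matrix is a Kőnig loss if and only if some class tree satisfies the following three conditions.*

- **(T1)** *If $d(y,a)<d(y,b)$, then $\ell_y(a)<\ell_y(b)$.*
- **(T2)** *If $d(y,a)=d(y,b)$ and $b$ is not a tip, then $\ell_y(a)\le\ell_y(b)$.*
- **(T3)** *Along every path $y=u_0,u_1,\dots,u_h=y'$, the following ratio is nondecreasing in $j$:*

$$\frac{\ell_y(u_{j+1})-\ell_y(u_j)}{\ell_{y'}(u_j)-\ell_{y'}(u_{j+1})}.$$

*For these matrices Algorithm 1 is exact. For all other cost matrices, optimal robust relabeling is NP-hard.*

There is only one candidate tree. Fix a root $y$. By (T1), the parent of $v\ne y$ must be the unique minimizer of $\ell_v$ on $\{c:\ell_y(c)<\ell_y(v)\}$. The criterion can thus be checked with $O(|Y|^3)$ arithmetic operations.

By Lemma 3 and Theorem 1, it suffices to show that the conditions are equivalent to the existence of a random midpoint.

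### 4.1 From a Midpoint to a Class Tree

*Proof of necessity.* Let $g$ be a random midpoint. We use two consequences of (2). First,

$$\mathbb E\,\ell_y(g(a,b))\le\tfrac12\big(\ell_y(a)+\ell_y(b)\big). \tag{3}$$

Second, since $Z_y(\alpha,\beta)\ge\alpha$, we have:

> **(∗)** If $\alpha<\beta$ and $Z_y(\alpha,\beta)=\beta$ on an event of probability at least $1/2$, then the event has probability exactly $1/2$, and $Z_y(\alpha,\beta)=\alpha$ outside it.

Say that class $v$ *wins* if $B_v(0)=\{v\}$ holds.

**Step 1: if $\ell_y(v)=\alpha^+$, then $v$ wins exactly when $B_y(\alpha)$ does not hold.** Let $a$ minimize $\ell_v$ on $B_y(\alpha)$, and put $\beta=\ell_v(a)>0$. When $B_y(\alpha)$ holds, it contains $g(a,v)$, so $Z_v(0,\beta)=\beta$. By (∗), this happens with probability exactly $1/2$. Otherwise $Z_v(0,\beta)=0$, and $v$ wins.

This argument applies to every ball other than $D$, so $B_v(0)$ also holds with probability exactly $1/2$. The claim follows. In particular, classes at the same level of a row win together.

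**Step 2: the graph $H$.** Join distinct classes $u,v$ if $g(u,v)\in\{u,v\}$ always. By (3) for rows $u$ and $v$, both outcomes have probability $1/2$.

Let $uv$ be an edge, and let $\gamma$ be a level of $y$ with $\ell_y(u)\le\gamma<\ell_y(v)$. If $g(u,v)=v$, then $Z_y(\gamma,\ell_y(v))=\ell_y(v)$. Thus (∗) gives

$$g(u,v)=u\quad\Longrightarrow\quad Z_y(\gamma,\ell_y(v))=\gamma, \tag{4}$$

and in that case $B_y(\gamma)$ holds.

Taking $y=u$ and $\gamma=0$ shows that $u$ wins exactly when $g(u,v)=u$, since both events have probability $1/2$. Adjacent classes therefore win on complementary events, and never share a level in any row. Combining (4) with Step 1 also gives

$$\ell_y(u)<\ell_y(c)\le\ell_y(v)\quad\Longrightarrow\quad c\text{ wins exactly when }v\text{ wins}. \tag{5}$$

**Step 3: balls are connected in $H$.** Let $[a,b]$ be the intersection of all balls containing $a$ and $b$. We show by induction on its size that it contains a path from $a$ to $b$. Let $a\ne b$. By (3), each of the events

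$$\ell_a(g(a,b))<\ell_a(b),\qquad \ell_b(g(a,b))<\ell_b(a)$$

has probability at least $1/2$.

If they are disjoint, both have probability $1/2$. Then (3) forces $g(a,b)=a$ on the first and $g(a,b)=b$ on the second, so $ab$ is an edge. Otherwise some outcome $c=g(a,b)\in[a,b]$ satisfies both inequalities. Then $[a,c]$ omits $b$ and $[c,b]$ omits $a$. Both are proper subsets of $[a,b]$, and induction applies.

In particular, $H$ is connected. By Step 2 it is bipartite, and in every outcome exactly one side wins.

**Step 4: (T1) holds for distances in $H$.** Fix $y$. By Step 1, each level of $\ell_y$ lies on one side of $H$. List the levels in increasing order and group them into maximal runs on the same side. Let $L_0,L_1,\dots$ be the corresponding sets of classes.

By (5), every edge joins consecutive runs. By Step 3, each $c\ne y$ has a neighbor in $B_y(\ell_y(c))$, which must lie in the preceding run. Hence $L_0=\{y\}$, and $L_j$ is the set of classes at distance $j$ from $y$. This proves (T1). It also shows that every set $\{c:d(y,c)\le j\}$ is a ball of the loss.

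**Step 5: $H$ is a tree.** We use the usual argument that a bipartite Helly graph has no cycle. Suppose $v\in L_j$ has two neighbors $p,q\in L_{j-1}$. The closed neighborhoods of $v,p,q$ and the set $\{c:d(y,c)\le j-1\}$ are pairwise intersecting balls. Since $H$ is bipartite, the first three have only $v$ in common, and $v$ is not in the fourth. This contradicts Lemma 3(a). So each class other than $y$ has exactly one neighbor in the preceding run, and $H$ is a tree.

**Step 6: (T2) holds.** Let $d(y,a)=d(y,b)\ge1$, where $b$ is not a tip. Root $H$ at $y$, let $a'$ be the parent of $a$, and let $e$ be a child of $b$. By (T1), $\ell_y(a')<\ell_y(b)$ and $\ell_y(a)<\ell_y(e)$. When $b$ wins, so does $a$, and $g(a',a)=a$. Applying (4) to the edge $be$ then gives

$$\ell_y(a)\le Z_y\big(\ell_y(b),\ell_y(e)\big)=\ell_y(b).$$

**Step 7: (T3) holds.** Let $u,v,w$ be consecutive on the path from $y$ to $y'$. Let $x$ be the vertex of this path nearest to $g(u,w)$. By (T1), replacing $g(u,w)$ by $x$ increases neither $\ell_y$ nor $\ell_{y'}$.

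Balls are closed under $g$, so $\ell_y(x)\le\ell_y(w)$ and $\ell_{y'}(x)\le\ell_{y'}(u)$. Thus $x\in\{u,v,w\}$. When $v$ wins, (4) for the edges $vw$ and $vu$ gives $\ell_y(x)\le\ell_y(v)$ and $\ell_{y'}(x)\le\ell_{y'}(v)$, so $x=v$.

Choose $\kappa>0$ such that $f=\ell_y+\kappa\ell_{y'}$ has $f(u)=f(w)$. By (3), $\mathbb E f(x)\le f(u)$. Since $x=v$ with positive probability, $f(v)\le f(u)=f(w)$. So the ratio in (T3) is at most $\kappa$ on $uv$ and at least $\kappa$ on $vw$. □

### 4.2 From a Class Tree to a Midpoint

*Proof of sufficiency.* Regard the edges of $H$ as segments of length one. For each pair of classes we will choose a point on the path between them, and then round all these points with one shared random number.

**Admissible points.** Fix a type $\sigma=(y,\alpha,\beta)$ with $\alpha<\beta$. For each distance $j$ that occurs from $y$, define

$$M_j=\max_{d(y,c)=j}\ell_y(c),\qquad \psi_\sigma(j)=\min\{\max\{M_j,\alpha\},\beta\}.$$

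Interpolate $\psi_\sigma$ linearly. By (T1) it is nondecreasing, starts at $\alpha$, and ends at $\beta$. Let $r_\sigma$ be the largest number with $\psi_\sigma(r_\sigma)=\bar\sigma$, and let $A_\sigma$ be the subtree of points within distance $r_\sigma$ of $y$. We need two facts.

**(i)** *If $u\in B_y(\alpha)$ equals $y$ or is not a tip, then $r_\sigma\ge d(y,u)+1/2$.*

Indeed, for $j=d(y,u)$, (T2) gives $M_j=\ell_y(u)\le\alpha$. Hence $\psi_\sigma(j)=\alpha$, while $\psi_\sigma(j+1)\le\beta$.

**(ii)** *Let $y=u_0,\dots,u_h$ be a path with $u_h\notin B_y(\alpha)$, and let $F$ interpolate $j\mapsto\ell_y(u_j)$ linearly. Suppose integers $p,q$ satisfy $F(p)\le\alpha$ and $F(q)\le\beta$. Then $F(s)\le\frac12(F(p)+F(q))$ implies $s\le r_\sigma$.*

Since $F$ is increasing, we may take $p$ and $q$ maximal and assume $F(s)=\frac12(F(p)+F(q))$. Then $p\le q$ and $p<h$. If $p=q$, then $s=p$ and (i) applies.

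Otherwise $p+\frac12\le s\le q-\frac12$, so interpolation at $s$ puts weight at most $1/2$ on each of $p$ and $q$. By (T2), $\psi_\sigma(p)=\alpha$ and $\psi_\sigma(j)=F(j)$ for integers $p<j<q$. Also $\psi_\sigma(q)\le\beta$. Therefore

$$\psi_\sigma(s)\le F(s)+\tfrac12(\alpha-F(p))+\tfrac12(\beta-F(q))=\bar\sigma,$$

which proves (ii).

**Choosing the points.** Fix classes $a\ne b$. Consider the path from $a$ to $b$ together with all $A_\sigma$ for which $\alpha<\beta$ and $\{a,b\}\in P_\sigma$. We claim that these subtrees intersect pairwise.

The vertex of the $a$–$b$ path nearest to $y$ lies in $B_y(\alpha)$ by (T1). It equals $y$ or is not a tip, so it belongs to $A_\sigma$ by (i).

Now take two types $\sigma=(y,\alpha,\beta)$ and $\sigma'=(y',\alpha',\beta')$. If $y=y'$, both subtrees contain $y$. Otherwise let $y=u_0,\dots,u_h=y'$ be the connecting path. If $y'\in B_y(\alpha)$, applying (i) to $u_{h-1}$ gives $r_\sigma\ge h-1/2$. Since (i) also gives $r_{\sigma'}\ge1/2$, the subtrees meet. The case $y\in B_{y'}(\alpha')$ is symmetric.

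In the remaining case, let $F$ and $\hat F$ interpolate $\ell_y$ and $\ell_{y'}$ along the connecting path. Let $u_p,u_q$, with $p\le q$, be its vertices nearest to $a$ and $b$, in some order. By (T1),

$$F(p)\le\alpha,\quad F(q)\le\beta,\quad \hat F(q)\le\alpha',\quad \hat F(p)\le\beta'.$$

Condition (T3) says that $\hat F\circ F^{-1}$ is convex. So the point $s$ with $F(s)=\frac12(F(p)+F(q))$ has $\hat F(s)\le\frac12(\hat F(p)+\hat F(q))$. Applying (ii) from both ends puts it in $A_\sigma\cap A_{\sigma'}$, which proves the claim.

Finitely many pairwise intersecting subtrees of a tree have a common point. Choose one for each unordered pair $\{a,b\}$.

**Rounding.** Color $H$ properly in black and white, and draw $\theta$ uniformly from $(0,1)$. Round a point on an edge to the white end if its distance from the black end exceeds $\theta$, and to the black end otherwise. Let $g(a,b)$ be the rounding of the point chosen for $\{a,b\}$, and put $g(a,a)=a$.

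Fix $y$. A point at distance $s$ from $y$ is rounded to a vertex at a distance $\langle s\rangle\in\{\lfloor s\rfloor,\lceil s\rceil\}$. This distance depends only on $s$ and $\theta$, is nondecreasing in $s$, and has mean $s$.

By (T1), balls are subtrees. Since $g(a,b)$ lies on the $a$–$b$ path, we always have $Z_y(\alpha,\beta)\le\beta$. This proves (2) for $\alpha=\beta$.

Let $\alpha<\beta$. A pair $\{a,a\}\in P_\sigma$ contributes at most $\alpha$ to $Z_\sigma$. Any other pair in $P_\sigma$ is sent to a class within distance $\langle r_\sigma\rangle$ of $y$ whose loss is at most $\beta$. Hence $Z_\sigma\le\psi_\sigma(\langle r_\sigma\rangle)$, and

$$\mathbb E Z_\sigma\le\psi_\sigma(r_\sigma)=\bar\sigma .$$

So $g$ is a random midpoint, which completes the proof of Theorem 3. □

### 4.3 Common Losses

**Corollary 1.**

*(a) Every loss with two labels is a Kőnig loss, for any number of predictions.*

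*(b) A cost matrix on three classes is a Kőnig loss exactly when the classes can be named $a,b,c$ so that*

$$\frac{\ell_a(b)}{\ell_a(c)}+\frac{\ell_c(b)}{\ell_c(a)}\le1 .$$

*(c) A metric on $Y$ is a Kőnig loss exactly when it is the path metric of a tree on $Y$, with positive edge lengths, in which every edge between two non-tips has maximum length.*

*(d) For any class tree and any convex, strictly increasing $\phi$ with $\phi(0)=0$, the matrix $\phi(d(y,c))$ is a Kőnig loss. This includes absolute and squared error on $\{1,\dots,k\}$.*

*(e) Let $\ell_y(c)=s\max\{c-y,0\}+s'\max\{y-c,0\}$ on $\{1,\dots,k\}$, with distinct slopes $s,s'>0$. Relabeling is NP-hard for $k\ge4$.*

*(f) Consider the 0-1 loss on $k\ge3$ classes with an abstention of cost $\rho\in(0,1)$. It is a Kőnig loss if $\rho\le1/2$, and relabeling is NP-hard if $\rho>1/2$.*

*Proof.* (a) The balls form two chains, so they are Helly. The conflict graph is bipartite by label.

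(b) The class tree is a path $a,b,c$, on which (T2) is automatic. Call the two fractions $x$ and $x'$. Then (T1) says $x,x'<1$, and (T3) says $xx'\le(1-x)(1-x')$. As $x,x'>0$, these together are equivalent to $x+x'\le1$.

(c) Suppose (T1)–(T3) hold, and put $\Delta=\ell_y(y')$. Along the path from $y$ to $y'$, the points $(\ell_y(u),\ell_{y'}(u))$ lie on a convex curve from $(0,\Delta)$ to $(\Delta,0)$. Hence $\ell_y(u)+\ell_{y'}(u)\le\Delta$, and the triangle inequality gives equality. So $\ell$ is the path metric of $H$.

Call an edge between two non-tips *inner*. By (T2), an inner edge is a longest edge at both of its ends. If inner edges exist, they form a connected subgraph that meets every edge. They therefore all have maximum length.

Conversely, take such a tree and fix $y$. All paths from $y$ with at least two edges begin with an edge of the same length, which is a longest edge at $y$. Their intermediate edges have maximum length, and so does their last edge unless it ends at a tip. This gives (T1) and (T2). All ratios in (T3) equal 1.

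(d) Conditions (T1) and (T2) are immediate. In (T3), the numerators are nondecreasing and the denominators are nonincreasing.

(e) The only candidate tree is the path $1,\dots,k$. Condition (T2) at $y=2$ requires $s'\le s$, and at $y=k-1$ it requires $s\le s'$.

(f) Let $\rho\le1/2$. Treat the abstention as an extra class whose row has all off-diagonal entries 1. The star centered at this class satisfies (T1)–(T3). Deleting the extra row preserves the Kőnig property.

Let $\rho>1/2$. Every sufficient set contains all $k$ classes. In the reduced loss, consider one leaf reached by three samples of weight 1 with distinct labels. The optimal cost is at least $\min\{2,3\rho\}>3/2$. The conflict graph has total weight 3, so $\nu\le3/2$. By Lemma 1 the reduced loss is not a Kőnig loss, and Theorem 1(b) applies. □

## 5 Conclusions

Unless P = NP, the vertex cover approach of Vos and Verwer extends, after unneeded predictions are removed, to every finite loss for which exact robust relabeling is possible in polynomial time. One maximum flow suffices in all these cases, and its fractional matching certifies that the labeling is optimal. For cost matrices, tractability is equivalent to three explicit conditions on a tree of classes.

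Our results are theoretical and concern the empirical loss of a single tree with fixed splits. They do not cover relabeling all trees of an ensemble jointly. For losses that are not cost matrices we have a polynomial-time test for the Kőnig property, but finding a structural description comparable to Theorem 3 remains open.
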